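# Pruning can double the estimated diffusion coefficient in a class of hidden Markov models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hidden Markov models driven by Cox–Ingersoll–Ross or Wright–Fisher diffusions have filters that are finite mixtures, and their likelihood is computed in practice by discarding the lightest components after each update. This article determines what the resulting likelihood estimates when data are dense. Take $n$ observations every $\kappa/n$ time units and retain a fixed number of components. We show that, as $n\to\infty$, the estimated diffusion coefficient converges to the true one multiplied by an explicit factor. The factor is the same for both signals and in every dimension, always exceeds 1, and tends to 2 as $\kappa\to0$. The residual autocovariances do not reveal the error, but a closed-form correction removes it. For Cox–Ingersoll–Ross signals, letting $n\to\infty$ and then $\kappa\to0$, we also locate the transition between doubling and consistency up to logarithmic factors. It occurs at $N^{1/4}$ components, where $N$ is the total sample size, or at a discarded mass of $\sqrt\kappa$ per step. In particular, retaining 99.9% of the mass still doubles the estimate. The main tool is a moving plane argument for pruned filters.

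## 1 Introduction

In a hidden Markov model, a Markov process $X_t$, the *signal*, is seen only through observations $Y_0,\dots,Y_T$ that are conditionally independent given its values at the collection times. The likelihood is a product of one-step predictive probabilities, each obtained from the current *filtering distribution*. Any approximation of the filter therefore yields an approximate likelihood, and with it an estimator of the parameters.

Chaleyat-Maurel and Genon-Catalot (2006) studied models whose filtering distributions are finite mixtures of growing size. Papaspiliopoulos and Ruggiero (2014) traced this property to a dual death process, with Cox–Ingersoll–Ross (CIR) and Wright–Fisher (WF) signals as the main non-Gaussian examples. Kon Kam King, Papaspiliopoulos and Ruggiero (2021) obtained the likelihood and the smoothing distributions in the same form. To contain the cost they proposed *pruning*: after each update, keep only a fixed number of the heaviest components, or enough of them to reach a fixed mass. In their experiments ten components reproduce the maximum likelihood estimates closely, and they use this approximation for posterior sampling.

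We ask what the pruned likelihood estimates as the data become dense. The answer comes from the way the dual process represents prediction. Over a short interval, half of the variance gained by the signal widens each component, and the other half spreads the weights over different components. Pruning keeps removing the second half. The pruned filter thus behaves as if the signal diffused more slowly, and the estimated diffusion coefficient rises to compensate.

Theorem 1 gives the resulting bias exactly, for both signals, when few components are kept. Theorem 3 shows for CIR signals that the doubling persists under much milder pruning, and finds where it stops. There the retained set depends on the whole past and the filter has no closed form. We control it by adapting the method of moving planes (Serrin, 1971; Gidas, Ni and Nirenberg, 1979; see Jones, 1983, for a parabolic version). The reflection inequalities are given an exponential tilt, which absorbs the incoming data.

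To our knowledge, the estimator defined by pruning has not been analysed before. Kon Kam King, Pandolfi, Piretto and Ruggiero (2024) and Ascolani, Damato and Ruggiero (2024) assess approximations of dual filters numerically. Malgieri, Ascolani, Giordano and Ruggiero (2026) give large-sample theory for exact WF prediction and smoothing, with fixed times and known parameters. Duran-Martin (2026) bounds the one-step predictive error caused by keeping the heaviest paths of a hidden Markov model. Our results concern the accumulation of such errors, and show that an arbitrarily small discarded mass can change the estimate by a factor of two. It is known that replacing latent variables by their most likely values can cause inconsistency (Bryant and Williamson, 1978; Lember and Koloydenko, 2008). The Gaussian model that appears in our limits is the one underlying exponential smoothing (Muth, 1960) and volatility estimation under noise (Gloter and Jacod, 2001).

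Section 2 introduces the models and describes the splitting of the variance. Section 3 states and illustrates the results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2 Pruned likelihoods under dense sampling

### 2.1 Setting

Data are collected at times $t_i=i\Delta$, $0\le i\le T=\lfloor1/\Delta\rfloor$, with sample size $n$ at each time. We call $N=n/\Delta$ the total sample size. The parameter of interest is the diffusion coefficient $\psi$. In both models below the signal has dimension $d$ and infinitesimal covariance $\psi\Sigma(x)$. The recursions are those of Papaspiliopoulos and Ruggiero (2014), and start from the stationary law, which is the component of index zero.

*Cox–Ingersoll–Ross signals.* Here
$$dX_t=a(b-X_t)\,dt+\sqrt{\psi X_t}\,dB_t,\qquad Y_i\sim\mathrm{Po}(nX_{t_i}),$$
with parameter $\vartheta=(\psi,a,b)$, $d=1$ and $\Sigma(x)=x$. Put $\alpha=2ab/\psi$, $\theta_0=2a/\psi$ and $\rho=e^{-a\Delta}$. The components are $\mathrm{Ga}(\alpha+m,\theta)$, with initial rate $\theta_0$. Prediction replaces such a component by the mixture of the $\mathrm{Ga}(\alpha+m',\theta')$ with
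$$1/\theta'=\rho/\theta+(1-\rho)/\theta_0,\qquad m'\sim\mathrm{Bin}(m,\rho\theta'/\theta).$$
The update multiplies each weight by the negative binomial probability of $Y_i$ and sends $(m',\theta')$ to $(m'+Y_i,\theta'+n)$.

*Wright–Fisher signals.* Here $X_t$ has $K$ types and generator
$$\frac\psi2\sum_{j}(\alpha_j-|\alpha|x_j)\partial_j+\frac\psi2\sum_{j,l}x_j(\delta_{jl}-x_l)\partial_j\partial_l,$$
where $|\alpha|=\sum_j\alpha_j$, and $Y_i\sim\mathrm{MN}(n,X_{t_i})$. The parameter is $\vartheta=(\psi,\alpha)$. Dropping the last coordinate, $d=K-1$ and $\Sigma(x)=\mathrm{diag}(x)-xx^\top$. The components are $\mathrm{Dir}(\alpha+m)$, $m\in\mathbb Z_+^K$. Prediction runs for time $\Delta$ the death process that jumps from $m$ to $m-e_j$ at rate $\psi m_j(|\alpha|+|m|-1)/2$. The update multiplies each weight by the Dirichlet-multinomial probability of $Y_i$ and adds $Y_i$ to the index.

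After each update, the *fixed number* rule keeps the $r$ heaviest components, and the *fixed mass* rule keeps the fewest heaviest components whose total weight is at least $1-\eta$. Ties are broken by any fixed convention, and the remaining weights are renormalised. Let $p_i(\vartheta)$ be the resulting predictive probability of $Y_i$. The pruned log-likelihood is
$$\ell_n(\vartheta)=\sum_{i=0}^T\log p_i(\vartheta).$$

### 2.2 Conditions on the design and the signal

**Assumption 1 (Dense sampling).** $\Delta=\kappa/n$, where $\kappa>0$ is held fixed as $n\to\infty$.

**Assumption 2 (Interior signal).** The data come from the stationary model with a parameter $\vartheta_0$ for which the boundary is unattainable: $2ab\ge\psi$ for CIR, and $\min_j\alpha_j\ge1$ for WF. The model is fitted over a compact set $\Theta$ of vectors with positive entries, whose $\psi$-coordinates form an interval $\Psi\supseteq[\psi_0,2\psi_0]$.

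Write $q=\kappa\psi$ and $q_0=\kappa\psi_0$. Thus $q_0$ is the ratio between the variance of one increment of the signal and the sampling variance of $Y_i/n$.

### 2.3 How prediction splits the variance

Define the *location* $z$ of a component as $\sqrt n$ times its mean. Define its *spread* as $\gamma=n/\theta$ for CIR and $\gamma=n/(|\alpha|+|m|)$ for WF. Under this component, $\sqrt nX$ is approximately $\mathcal N(z,\gamma\Sigma)$. Prediction must add $q\Sigma$ to this covariance, and Lemma 4 shows that it does so in two equal parts:
$$\gamma'\approx\gamma+q/2,\qquad z'\approx z+\mathcal N(0,q\Sigma/2).$$
With $y=Y/\sqrt n$, the update is exactly
$$\gamma''=\frac{\gamma'}{1+\gamma'},\qquad z''=(1-\gamma'')z'+\gamma''y. \tag{1}$$

Let $G(q)$ be the root in $(0,1)$ of $G^2/(1-G)=q$. This is the steady-state Kalman gain for a random walk with step variance $q$ observed in unit noise. The spread settles at $g$ below, and a filter reduced to one component turns out to have gain $k(q)$:
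$$g=G(q/2),\qquad k(q)=1-\frac1{1+g+q}=\frac{g(1+g)}{1+g^2}. \tag{2}$$
Direct substitution gives
$$\frac{k(q)^2}{1-k(q)}=\frac q{J(g)},\qquad J(g)=1+\Big(\frac{1-g}{1+g}\Big)^2. \tag{3}$$
So $k(q)$ is the Kalman gain for a diffusion coefficient that is too small by the factor $J(g)\in(1,2)$.

## 3 Asymptotics of the pruned estimator

### 3.1 Few components

For $k\in(0,1)$ define
$$\Phi(k)=-\frac12\log(1-k)+\frac{(1-k)(q_0+2k)}{2k(2-k)} .$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, for either signal, and use the fixed number rule with $1\le r=o(n^{d/2})$. There are random variables $Z_n$, not depending on $\vartheta$, such that*
$$\sup_{\vartheta\in\Theta}\Big|\frac{Z_n-\ell_n(\vartheta)}T-d\,\Phi\big(k(\kappa\psi)\big)\Big|\to0\quad\text{in probability}.$$
*If $\hat\vartheta$ maximises $\ell_n$ up to $o(T)$, then in probability*
$$\hat\psi\to\psi^*=J(g^*)\,\psi_0,\qquad\text{where } g^*\in(0,1)\text{ solves }\ \frac{g^*(1+g^*)}{1+g^{*2}}=G(q_0).$$
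*The posterior of $\psi$ computed from $\ell_n$ also concentrates at $\psi^*$, for any prior on $\Theta$ whose $\psi$-marginal has $\psi^*$ in its support. One has $\psi_0<\psi^*<2\psi_0$, and $\psi^*\to2\psi_0$ as $\kappa\to0$.*

The limit depends on neither $r$ nor the drift parameters. The wrong value $\psi^*$ is the one that restores the correct gain, which has two consequences.

**Corollary 2.** *Under the conditions of Theorem 1, the following limits hold in probability.*

1. *The corrected estimator $\hat\psi/J\big(G(\kappa\hat\psi/2)\big)$ converges to $\psi_0$.*
2. *Let $\hat X_i$ be the mean of the pruned filter at $\hat\vartheta$, and $\hat k=k(\kappa\hat\psi)$. The standardised residuals $\{n(1-\hat k)\}^{1/2}\,\Sigma(\hat X_{i-1})^{-1/2}(Y_i/n-\hat X_{i-1})$ have empirical covariance tending to the identity, and empirical autocovariance tending to zero at every nonzero lag.*

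### 3.2 How much pruning is too much

Consider now CIR signals. For each $\kappa$, use either the fixed number rule with $r=\lceil RN^{1/4}\rceil$ or the fixed mass rule with $0<\eta\le1/2$. Here $R>0$ and $\eta$ may depend on $\kappa$ but not on $n$. Let $\hat\vartheta$ maximise $\ell_n$ over a deterministic finite grid $\Theta_n\subset\Theta$ with $\log|\Theta_n|=o(n)$, whose $\psi$-coordinates become dense in $\Psi$. Write $\hat\psi\rightsquigarrow\psi$ if
$$\lim_{\kappa\to0}\limsup_{n\to\infty}\mathbb P(|\hat\psi-\psi|>\delta)=0\qquad\text{for all }\delta>0.$$

**Theorem 3.** *Let Assumptions 1 and 2 hold for a CIR signal, and let $\kappa\to0$.*

1. *If $R\to0$, or if $\eta/(\sqrt\kappa\,\log^2\kappa)\to\infty$, then $\hat\psi\rightsquigarrow2\psi_0$.*
2. *If $R/\sqrt{|\log\kappa|}\to\infty$, or if $\eta/\sqrt\kappa\to0$, then $\hat\psi\rightsquigarrow\psi_0$.*

The first case includes every constant $\eta$, however small. The thresholds can be understood as follows. The filter remembers about $\kappa^{-1/2}$ collection times, so $\eta/\sqrt\kappa$ measures the mass discarded within its memory. Over that period the death process would spread the index over a range of order $\sqrt n\,\kappa^{-1/4}=N^{1/4}$.

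### 3.3 Illustration

The factor in Theorem 1 depends only on $q_0=n\Delta\psi_0$.

| $q_0$ | 7.04 | 1 | 0.1 | 0.01 | 0.001 |
|---|---|---|---|---|---|
| $\psi^*/\psi_0$ | 1.01 | 1.10 | 1.39 | 1.70 | 1.89 |

*Cox–Ingersoll–Ross signals.* These limits are compatible with the good performance reported by Kon Kam King et al. (2021). Taking their Poisson scale to be 1, their first experiment has $q_0=7.04$, where the factor is only 1.01. Their second has $q_0\approx0.35$, but there $N^{1/4}\approx4$, so ten components are not few.

*Wright–Fisher signals.* Here $\psi$ is inversely proportional to the effective population size. Sampling 1% of a haploid population in every generation corresponds to $q_0=0.01$. The limiting estimate of the population size is then 59% of the true value.

## 4 Discussion

A pruned dual filter can predict well, pass residual checks and discard very little mass at each step while misreporting the diffusion coefficient by almost a factor of two. For parameter inference, the discarded mass should be compared with the gain of the filter, which is small when sampling is frequent. With large samples, one can also keep a single component and apply Corollary 2.

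Several cases remain open. Theorem 3 is proved for CIR signals only, because it uses log-concavity of the weights, and for maximisation over a grid. It does not cover constant $R$, or $\eta$ of order $\sqrt\kappa$, where we expect a factor between 1 and 2. All our limits let $n$ grow first. With $n$ fixed and $\Delta\to0$, the discreteness and skewness of the death process may contribute further bias.

## Appendix

### Preliminaries

Fix a compact subset $\mathcal K$ of the interior of the state space, and work on the event $\Omega_{\mathcal K}=\{X_t\in\mathcal K,\ t\le1\}$. By Assumption 2 its probability can be made arbitrarily close to one. Until the study of limit filters, $\kappa$ is fixed, the constants $c,C$ may depend on it, and all estimates are uniform in $i$ and $\vartheta\in\Theta$. We write $\varphi(\cdot\,;m,V)$ for the Gaussian density.

Put $x_i=\sqrt nX_{t_i}$, $y_i=Y_i/\sqrt n$, $\Sigma_i=\Sigma(X_{t_i})$ and
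$$\omega_i=\Sigma_{i-1}^{-1/2}(x_i-x_{i-1}),\qquad\varepsilon_i=\Sigma_{i-1}^{-1/2}(y_i-x_i),$$
with $\omega_0=0$ and $\Sigma_{-1}=\Sigma_0$. For $i\ge1$, condition on the signal and data up to $t_{i-1}$. Uniformly over $X_{t_{i-1}}\in\mathcal K$, the pair $(\omega_i,\varepsilon_i)$ has bounded moments of every order and converges in law to $\mathcal N(0,q_0I)\otimes\mathcal N(0,I)$.

This has two consequences. First, with probability tending to one, all $|\omega_i|$ and $|\varepsilon_i|$ are at most $u=n^{1/100}$, and we assume this from now on. Second, by the martingale law of large numbers, the time average of any continuous function of polynomial growth of finitely many consecutive pairs converges in probability to its expectation under independent Gaussian pairs.

Define
$$f(\gamma)=\frac{\gamma+q/2}{1+\gamma+q/2},\qquad F_\gamma=1+\gamma+q,\qquad \sigma_\gamma^2=\frac{q/2}{F_\gamma(1+\gamma+q/2)}.$$

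**Lemma 4.** *Let $x\in\mathcal K$ and $\Sigma=\Sigma(x)$. Take a component $(z,\gamma)$ with $c\le\gamma\le2$ and a datum $y$, with $z$ and $y$ within $Cu$ of $\sqrt nx$. The joint probability of $y$ and of the updated component $(z'',\gamma'')$ is*
$$(1+o(1))\,n^{-d/2}\varphi(y;z,F_\gamma\Sigma)\;P(\gamma''\mid\gamma)\Big(\frac{\gamma''}{\sqrt n}\Big)^d\varphi\Big(z'';\,y+\frac{z-y}{F_\gamma},\,\sigma^2_\gamma\Sigma\Big) \tag{4}$$
*whenever $|\gamma''-f(\gamma)|\le n^{-1/4}$ and $|z''-z|\le u^2$. Here $P(\cdot\mid\gamma)$ is the law of the new spread under the dual process. The remaining components have total probability at most $e^{-cu^4}$. For given $\gamma''$, the locations lie on a lattice of mesh $\gamma''/\sqrt n$.*

*Proof.* For CIR, $\gamma'=\rho\gamma+n(1-\rho)/\theta_0=\gamma+q/2+O(1/n)$. The binomial law gives $z'$ mean $z+O(n^{-1/2})$ and variance $n(m/\theta)\rho(1-\rho)/\theta_0=qx/2+O(u/\sqrt n)$.

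For WF, the time taken by $|m|$ to fall from $M$ to $M'$, both of order $n$, is a sum of $O(n)$ independent exponential variables with means $O(n^{-2})$. Its mean is $(2/\psi)(1/M'-1/M)+O(n^{-2})$. By Bernstein's inequality, $|\gamma'-\gamma-q/2|\le n^{-1/4}$ outside an event of probability $e^{-c\sqrt n}$. Given $M'$, the new index is multivariate hypergeometric. So $z'$ has mean $z+O(n^{-1/2})$ and covariance $(\gamma'-\gamma)\Sigma+O(u/\sqrt n)$.

In both cases Hoeffding's inequality bounds the probability of $|z'-z|>u^2/2$ by $e^{-cu^4}$. Given $(z',\gamma')$ with $|z'-z|\le Cu^2$, the datum has mean $z'$ and covariance $(1+\gamma')\Sigma+O(u^2/\sqrt n)$.

The binomial, hypergeometric, negative binomial and Dirichlet-multinomial probabilities involved contain only gamma functions with arguments of exact order $n$. For standardised deviations $O(u^2)$, Stirling's formula gives their Gaussian approximations with relative error $O(u^6/\sqrt n)$. Replacing $\gamma'$ by $\gamma+q/2$ costs a further $O(u^4n^{-1/4})$. Completing the square in
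$$\varphi(z';z,q\Sigma/2)\,\varphi\big(y;z',(1+\gamma+q/2)\Sigma\big)$$
and changing variables by (1) yields (4). ∎

Define $\gamma_0=1$, $\gamma_i=f(\gamma_{i-1})$, $F_i=F_{\gamma_{i-1}}$, $k_i=1-1/F_i$ and
$$S_0=y_0,\qquad S_i=S_{i-1}+k_i\nu_i,\qquad\nu_i=y_i-S_{i-1}.$$
The map $f$ is an increasing contraction, so $\gamma_i\downarrow g$ and $k_i\downarrow k(q)$ geometrically fast. Hence
$$|S_i-x_i|+|\nu_i|\le C\sum_{l=0}^i(1-k(q))^l\big(|\omega_{i-l}|+|\varepsilon_{i-l}|\big)\le Cu. \tag{5}$$

**Lemma 5.** *Fix $D$. Suppose the components kept at time $i-1$ have spreads $\gamma_{i-1}+O(n^{-1/4})$ and locations within $D$ of $S_{i-1}$. Then each of the $o(n^{d/2})$ heaviest components at time $i$ has location within $(1-k_i)D+o(1)$ of $S_i$, and spread within $n^{-1/4}$ of $f(\gamma)$ for some previous spread $\gamma$.*

*Proof.* By (5), Lemma 4 applies with $x=X_{t_{i-1}}$. In its Gaussian factors we may replace $\gamma$ by $\gamma_{i-1}$. It gives $p_i\ge e^{-Cu^2}$, and shows that each normalised new weight is $O(n^{-d/2})$. The components in question therefore leave out mass at least $1/2$. There are at most $n^C$ components, so each of those in question has weight at least $n^{-C}$. The exceptional terms of Lemma 4 are thus negligible in their weights, which proves the claim about spreads.

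Let $\mathcal C$ be the convex hull of the centres $z+k_i(y_i-z)$, as $z$ ranges over the previous locations. It lies within $(1-k_i)D$ of $S_i$. Use now the Euclidean norm defined by $\Sigma_{i-1}^{-1}$. Suppose that one of the components in question has location $z''$ at distance at least $\delta$ from $\mathcal C$, and let $\bar z$ be the nearest point of $\mathcal C$. Then
$$|z''-\zeta|^2\ge\delta^2+|\bar z-\zeta|^2\qquad\text{for all }\zeta\in\mathcal C.$$
Compare the terms (4) one by one. Since $\mathcal C$ has bounded diameter, every component with the same spread and with location in a small fixed ball about $\bar z$ is strictly heavier. There are at least $cn^{d/2}$ of these, a contradiction for large $n$. ∎

Finally, put
$$\xi_i=-\log p_i-\tfrac12\log\det(2\pi n\Sigma_{i-1}),\qquad Z_n=-\tfrac12\sum_{i=1}^T\log\det(2\pi n\Sigma_{i-1}).$$
Since $\log p_0=O(\log n)$, we have $Z_n-\ell_n=\sum_{i=1}^T\xi_i+o(T)$.

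### Proof of Theorem 1 and Corollary 2

At time 0 there is one component, with $z=y_0+o(1)$ and $\gamma=1+O(1/n)$. Apply Lemma 5 inductively, with any fixed $D>0$. As $f$ is a contraction, the spreads stay within $O(n^{-1/4})$ of $\gamma_i$. As $k_i\ge c$, the locations stay within $D$ of $S_i$ for large $n$. Since $D$ is arbitrary, all locations are $S_i+o(1)$. Summing (4),
$$\xi_i=\frac d2\log F_i+\frac{|\Sigma_{i-1}^{-1/2}\nu_i|^2}{2F_i}+o(1)(1+|\nu_i|). \tag{6}$$

Now $\nu_i=(y_i-y_{i-1})+(1-k_{i-1})\nu_{i-1}$ for $i\ge2$. The standardised increments of $y$ are $\omega_i+\varepsilon_i-\varepsilon_{i-1}+o(1)$. Their empirical autocovariances tend to $(q_0+2)I$ at lag 0, to $-I$ at lag 1, and to zero at larger lags. Truncate the geometric series for $\nu_i$, bounding the remainder as in (5). With $k=k(q)$ we obtain, uniformly in $\vartheta$,
$$\frac1T\sum_i|\Sigma_{i-1}^{-1/2}\nu_i|^2\to d\,\frac{q_0+2-2(1-k)}{1-(1-k)^2}=d\,\frac{q_0+2k}{k(2-k)}.$$
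Together with (6) and $F_i\to1/(1-k)$, this proves the uniform convergence.

Differentiation gives
$$\Phi'(k)=\frac{2-2k+k^2}{2k^2(2-k)^2}\Big(\frac{k^2}{1-k}-q_0\Big),$$
so $\Phi$ has its unique minimum at $G(q_0)$. By (2), $k(q)$ is continuous and strictly increasing. By (3), it equals $G(q_0)$ exactly when $\psi=\psi^*$. Convergence of the maximiser and of the posterior follows from uniform convergence and compactness. As $\kappa\to0$, we have $g^*\to0$ and $J(g^*)\to2$.

The first part of the corollary follows by continuity. For the second, $\sqrt n\hat X_i=S_i+o(1)$ and $\hat k\to k^*=G(q_0)$. The values $q_0+2,-1,0,\dots$ are the autocovariances of $e_i-(1-k^*)e_{i-1}$, where $e$ is white noise of variance $1/(1-k^*)$. In the limit, the recursion for $\nu_i$ inverts this moving average, and the same truncation gives the claim. ∎

### Reduction of Theorem 3 to limit filters

From now on the signal is CIR. We first check that $m!\,w_m$ is always log-concave with no internal zeros, where $w_m$ denotes the weights. Binomial thinning with probability $p$ sends this sequence to
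$$p^m\sum_{l\ge0}(m+l)!\,w_{m+l}\,\frac{(1-p)^l}{l!},$$
which is log-concave because convolution preserves log-concavity (cf. Johnson, 2007). The update shifts the sequence by $Y$, after multiplying it by a geometric sequence and by the log-concave rising factorials $(\alpha+m)_Y(m+1)_Y$. The weights themselves are then strictly log-concave, so pruning keeps an interval of indices, which preserves the property.

Next, all retained locations stay within a constant $D$ of $S_i$. We prove this by induction, together with a bound on their diameter $W_i$. Under the fixed number rule, $W_i\le r/\sqrt n$ is bounded. Under the fixed mass rule, (4) shows that some interval of length $W_{i-1}+C$ carries mass $1-\eta/2$. The heaviest fraction $1-\eta/2$ of its points carries mass at least $1-\eta$. Thus $W_i\le(1-\eta/2)(W_{i-1}+C)+o(1)$, and $W_i$ is again bounded. Lemma 5, applied to the heaviest component, now puts all locations within $(1-k_i)D+W_i+o(1)$ of $S_i$. This is at most $D$ if $D$ is large.

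A *limit filter* with parameter $q$ consists of a two-sided random walk $x_j=x_{j-1}+\omega_j$, observations $y_j=x_j+\varepsilon_j$, and log-concave probability densities $w_j$, with the following properties. The sequence $(\omega_j,\varepsilon_j,w_j(x_j+\cdot))$ is stationary. The pair $(\omega_j,\varepsilon_j)$ has law $\mathcal N(0,q_0)\otimes\mathcal N(0,1)$ and is independent of the earlier terms of the sequence. With $g=G(q/2)$, the density $w_j$ comes from $w_{j-1}$ in three steps.

- **(P)** Convolve with $\mathcal N(0,q/2)$.
- **(U)** Multiply by $\exp\{-(1-g)(y_j-z)^2/2\}$, normalise, and push forward by $z\mapsto(1-g)z+gy_j$. Call the result $v_j$.
- **(T)** Restrict $v_j$ to an interval $I_j=\{v_j\ge\lambda_j\}$ and normalise.

Under the fixed mass rule, $I_j$ has $v_j$-mass $1-\eta$. Under the fixed number rule, its length does not depend on $j$ and equals $R\kappa^{-1/4}g/\sqrt X$ for some random $X\in\mathcal K$. We also require that $\sup_{z\in I_j}|z-x_j|$ has finite moments of all orders. With $F=1+g+q$, the *loss* of the limit filter is
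$$\mathcal L=-\mathbb E\log\int\sqrt{2\pi}\,\varphi(y_1;z,F)\,w_0(z)\,dz .$$

**Lemma 6.** *Every sequence of values of $n$ has a subsequence along which the following holds almost surely on $\Omega_{\mathcal K}$. For every choice of $\vartheta_n\in\Theta_n$, the pairs $(\psi_n,T^{-1}\sum_i\xi_i(\vartheta_n))$ are bounded, and in each limit point $(\psi,\mathcal L)$ the number $\mathcal L$ is the loss of a limit filter with parameter $\kappa\psi$.*

*Proof.* Let $\bar w_i$ be the pruned weights, viewed as a measure on the points $(z-x_i)/\sqrt{X_{t_i}}$. Let $h$ be a bounded continuous function. Let $h'_i(\vartheta)$ be a fixed bounded continuous function of finitely many triples $(\omega_l,\varepsilon_l,\bar w_l)$ preceding time $i$. Azuma's inequality, a union bound over $\Theta_n$ and the Borel–Cantelli lemma give
$$\max_{\vartheta\in\Theta_n}\Big|\frac1T\sum_ih'_i(\vartheta)\big\{h(\omega_i,\varepsilon_i)-\mathbb E[h(\omega_i,\varepsilon_i)\mid\text{past}]\big\}\Big|\to0 \tag{7}$$
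almost surely, simultaneously for a countable determining family of such functions. Pass to a subsequence along which the bound by $u$ and the convergence of the empirical moments of $(\omega_i,\varepsilon_i)$ also hold almost surely. Fix an outcome and a sequence $\vartheta_n$, and assume that $\psi_n$ converges.

Consider the sequence of triples seen from a uniformly chosen time, with $X_{t_i}$ and $\gamma_i$ adjoined. The support of $\bar w_i$ lies within $C(D+|S_i-x_i|)$ of zero. By (5), these laws are tight, and their limit points are stationary and satisfy the moment condition. By (7), each noise pair in the limit is Gaussian and independent of the past.

Realise the convergence almost surely by Skorokhod's theorem. Since $1+g+q/2=1/(1-g)$, the kernel (4) at $\gamma=g$ is that of (P) and (U). Hence the weights before pruning, divided by the mesh, converge uniformly to $v_j$. This density is log-concave, as a limit of log-concave sequences. It is also analytic and non-constant, so its level sets are null. The retained intervals therefore converge to the interval in (T).

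Finally, Lemma 4 gives
$$\xi_i=-\log\int\sqrt{2\pi}\,\varphi(\omega_i+\varepsilon_i;z,F_i)\,\bar w_{i-1}(dz)+o(1),\qquad|\xi_i|\le C(1+\nu_i^2).$$
By (5) these variables are uniformly integrable under the empirical laws, so their averages converge to the loss. ∎

### Moving planes for limit filters

We now let $\kappa\to0$, with an arbitrary $\psi\in\Psi$ and an arbitrary limit filter for each $\kappa$. Constants no longer depend on $\kappa$, $R$ or $\eta$. Note that $g\asymp\sqrt\kappa$ and $q\asymp q_0\asymp g^2$.

Let $\mu_j$ be the mean of $w_j$. Let $S^k_j=k\sum_{l\ge0}(1-k)^ly_{j-l}$ be the exponential smoother with gain $k$. For $k\asymp g$, the error $x_j-S_j^k$ is centred Gaussian, and
$$\mathbb E(x_j-S^k_j)^2=\frac{k^2+(1-k)^2q_0}{k(2-k)}=\frac{k^2+q_0}{2k}+O(g^2). \tag{8}$$

Say that a density $w$ has *curvature at least $1/s$* if $\log w(z)+z^2/(2s)$ is concave. Such a density has variance at most $s$, and its convolution with $\mathcal N(0,s')$ has curvature at least $1/(s+s')$ (Brascamp and Lieb, 1976; Saumard and Wellner, 2014). Steps (P), (U) and (T) therefore replace $s\in(0,\infty]$ by at most $\min\{1,(1-g)^2(s+q/2)\}$. The fixed point of this bound is $g(1-g)/(2-g)\le g$. Iterating from the remote past, $v_j$ and $w_j$ have curvature at least $1/g$.

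The variance bound applies to all exponential tilts of these densities. So tilting by $e^{tz}$ moves the mean by at most $g|t|$, and
$$\int e^{t(z-\mu_j)}w_j(z)\,dz\le e^{gt^2/2}. \tag{9}$$
The same holds for $v_j$. In particular, $v_j$ puts mass at most $2e^{-W^2/(8g)}$ outside the interval of length $W$ centred at its mean.

Say that $w$ *leans right at $(c,\beta)$* if
$$e^{-\beta t}w(c+t)\ge e^{\beta t}w(c-t)\qquad\text{for all }t>0.$$
If $\beta\ge0$, then $w$ also leans right at $(c,0)$, and its mean is at least $c$.

**Lemma 7.** *Suppose $w_{j-1}$ leans right at $(c,\beta)$, and put*
$$c'=c-q\beta/2,\qquad c''=(1-g)c'+gy_j,\qquad\beta''=\frac\beta{1-g}+y_j-c'.$$
*If $\beta''\ge0$, then $w_j$ leans right at $(c'',\beta'')$.*

*Proof.* Let $\phi$ be the $\mathcal N(0,q/2)$ density and $h(z)=e^{-\beta z}w_{j-1}(z)$. For $t>0$,
$$h*\phi(c+t)-h*\phi(c-t)=\int_0^\infty\{h(c+s)-h(c-s)\}\{\phi(t-s)-\phi(t+s)\}\,ds\ge0.$$
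Moreover, $e^{-\beta z}(w_{j-1}*\phi)(z)$ is proportional to $h*\phi(z+q\beta/2)$. So after (P) the density leans right at $(c',\beta)$. The multiplication in (U) adds $(1-g)(y_j-c')$ to $\beta$, and the change of variables divides the result by $1-g$. Thus $v_j$ leans right at $(c'',\beta'')$. As $\beta''\ge0$, we have $v_j(c''+t)\ge v_j(c''-t)$. Step (T) therefore keeps $c''+t$ whenever it keeps $c''-t$, and the inequality survives. ∎

**Lemma 8.** *For every $p\ge2$, $\|\mu_0-x_0\|_p\le C_p\sqrt g$. If $|I_0|/\sqrt g\to0$ in probability, then $\|\mu_0-S_0^g\|_2=o(\sqrt g)$.*

*Proof.* Let $D_j$ be the infimum of those $D\ge0$ for which $w_j$ leans right at $(S_j^g-D,0)$. A density leans right at $(c,\beta)$, for every $\beta$, when its support lies in $[c,\infty)$. So $D_j$ is a stationary sequence with finite moments, and $\mu_j\ge S_j^g-D_j$.

Fix $\tau\in(0,1/40]$, assume $g\le\tau$, and put
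$$H=\lceil\tau/g\rceil\le2\tau/g,\qquad\nu_j=y_j-S^g_{j-1},\qquad B=\max_{j\le H}|\nu_1+\dots+\nu_j|.$$

Suppose $w_0$ leans right at $(c,0)$. There are two ways to obtain slope $B$. First, the support of $w_0$ lies to the right of $c-|I_0|$, so $w_0$ leans right at $(c-|I_0|,B)$. Second, $w_0$ leans right at $(c-gB,B)$. Indeed, if $c-gB-t\in I_0$ then $c+gB+t\in I_0$, and the curvature bound gives
$$\log\frac{w_0(c-gB+t)}{w_0(c-gB-t)}\ge\log\frac{w_0(c+t)}{w_0(c-t)}+2Bt\ge2Bt.$$
Hence $w_0$ leans right at $(S_0^g-D,B)$ for values $D\ge0$ arbitrarily close to $D_0+\min\{gB,|I_0|\}$.

Start the recursion of Lemma 7 from this pair, and write its iterates as $(S^g_j-d_j,\beta_j)$. With $d'_j=d_{j-1}+q\beta_{j-1}/2$, it reads
$$d_j=(1-g)d_j',\qquad\beta_j=\frac{\beta_{j-1}}{1-g}+\nu_j+d_j'.$$
By induction, $d_j\ge0$ and $\beta_j\ge B+\nu_1+\dots+\nu_j\ge0$ for $j\le H$. So Lemma 7 applies at every step.

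Let $\beta^*=\max_{j\le H}\beta_j$. Using $g/(1-g)\le2g$ and $q/2\le2g^2$,
$$\beta^*\le2B+H(2g\beta^*+D+2g^2H\beta^*)\le2B+HD+\beta^*/2.$$
Thus $\beta^*\le4B+2HD$, and
$$d_H\le e^{-\tau}D+2g^2H\beta^*\le(e^{-\tau}+16\tau^2)D+16\tau gB.$$
Since $e^{-\tau}+16\tau^2\le1-\tau/2$, we obtain
$$D_H\le(1-\tau/2)\big(D_0+\min\{gB,|I_0|\}\big)+16\tau gB.$$

Now $\nu_j=\omega_j+\varepsilon_j+(x_{j-1}-S^g_{j-1})$. Doob's inequality and (8) give $\|B\|_p\le C_p(\sqrt H+H\sqrt g)\le C_p\sqrt{\tau/g}$. By stationarity,
$$\|D_0\|_p\le\frac2\tau\big\|\min\{gB,|I_0|\}\big\|_p+C_p\sqrt{\tau g}.$$
The mirror-image argument bounds $(\mu_0-S^g_0)^+$ in the same way. Taking $\tau=1/40$ and using (8) proves the first claim. For the second, $\min\{gB,|I_0|\}/\sqrt g$ is bounded in $L^4$ and tends to zero in probability, hence in $L^2$. Let $\kappa\to0$ and then $\tau\to0$. ∎

**Lemma 9.** $\mathcal L=\frac12+\frac12\mathbb E(x_0-\mu_0)^2+o(g)$.

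*Proof.* Let $e=y_1-\mu_0$, and let $s^2\le g$ be the variance of $w_0$. Then
$$\mathcal L=\tfrac12\log F+\frac{\mathbb Ee^2}{2F}-\mathbb E\chi,\qquad\chi=\log\int\exp\Big(\frac{e\zeta-\zeta^2/2}F\Big)w_0(\mu_0+\zeta)\,d\zeta.$$
Jensen's inequality and (9) give $-g/2\le\chi\le ge^2/2$. For bounded $e$, a Taylor expansion and (9) give $\chi=s^2(e^2-1)/2+O(g^{3/2})$. Since $e$ is bounded in $L^4$ by Lemma 8,
$$\mathbb E\chi=\tfrac12\mathbb E[s^2(e^2-1)]+o(g).$$
Given the past, $e^2$ has mean $1+q_0+(x_0-\mu_0)^2$. Hence $\mathbb E\chi=o(g)$. The claim follows from $F=1+O(g)$ and $\log F+1/F=1+O(g^2)$. ∎

### Proof of Theorem 3

It suffices to prove that
$$\|\mu_0-S_0^k\|_2=o(\sqrt g),\qquad k=G(sq), \tag{10}$$
with $s=1/2$ in case 1 and $s=1$ in case 2. Indeed, (8) and Lemma 9 then give
$$\mathcal L=\frac12+\frac{\sqrt\kappa}4\Big(\sqrt{s\psi}+\frac{\psi_0}{\sqrt{s\psi}}\Big)+o(\sqrt\kappa),$$
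uniformly over $\psi\in\Psi$ and over limit filters. The bracket has its unique minimum at $\psi_0/s$. So for small $\kappa$, every limit filter with $|\psi-\psi_0/s|\ge\delta$ has a larger loss than every limit filter with $\psi=\psi_0/s$. Apply Lemma 6 to $\hat\vartheta$ and to grid points with $\psi_n\to\psi_0/s$. This yields $\limsup_n\mathbb P(|\hat\psi-\psi_0/s|>\delta)\le\mathbb P(\Omega_{\mathcal K}^c)$, which is arbitrarily small.

*Case 1, fixed number.* Here $|I_0|\le CR\sqrt g=o(\sqrt g)$, so (10) follows from Lemma 8.

*An auxiliary law.* The other cases need a comparison with the unpruned recursion. Fix an integer $L$ and condition on the past up to time 0. The true law $P$ of $y=(y_1,\dots,y_L)$ is $\mathcal N(x_0\mathbf 1,\Gamma_0)$, with $\Gamma_0=I+q_0(j\wedge l)_{j,l}$. Define a law $Q$ by drawing $z_0\sim w_0$ and then, successively,
$$z_j'\sim\mathcal N(z_{j-1},q/2),\qquad y_j\sim\mathcal N\big(z_j',(1-g)^{-1}\big),\qquad z_j=(1-g)z'_j+gy_j.$$
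Under $Q$, $(z_j)$ is a Gaussian random walk with step variance $q/2+g^2/(1-g)=q$. Given $z_0$, the data have law $\mathcal N(z_0\mathbf 1,\Gamma)$, with $\Gamma=I+g\mathbf{11}^\top+q(j\wedge l)_{j,l}$.

The interval $I_j$ is a function of $y_1,\dots,y_j$. Let $U_j$ be the event that $z_l\in I_l$ for all $0\le l\le j$. Under $Q$ and given $y_1,\dots,y_j$, the density of $z_j$ is $v_j$ conditionally on $U_{j-1}$, and $w_j$ conditionally on $U_j$. Below, probabilities and divergences are also averaged over the past.

Since $\Gamma,\Gamma_0\succeq I$, convexity of the Kullback–Leibler divergence and Lemma 8 give
$$2\,\mathrm{KL}(P\|Q)\le\mathrm{tr}(\Gamma_0-I)+\mathrm{tr}(\Gamma-I)+L\,\mathbb E\!\int(z-x_0)^2w_0(z)\,dz\le C(gL+g^2L^2), \tag{11}$$
where the divergence is between the laws of the data. The likelihood of $z_0=z$ under $Q$ is proportional to
$$\exp\{t(z-x_0)-A(z-x_0)^2/2\},\qquad A=\mathbf 1^\top\Gamma^{-1}\mathbf 1,\quad t=\mathbf 1^\top\Gamma^{-1}(y-x_0\mathbf 1). \tag{12}$$
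Here $A\le\min\{L,1/g\}$, because $\Gamma\succeq I$ and $\Gamma\succeq g\mathbf{11}^\top$. Also $\mathbb E_Pt^2\le CA$, because $\Gamma_0\preceq C\Gamma$.

*Case 2.* Under either rule the mass discarded at each step is $o(g)$, whatever the data. For the fixed number rule this follows from (9), which bounds it by $2e^{-cR^2}$.

Take $L=\lceil\Lambda/g\rceil$ with $\Lambda$ fixed. Then $Q(U_L^c)\to0$, so $\pi=Q(U_L^c\mid y)$ tends to zero in $Q$-probability. As (11) is bounded, it does so in $P$-probability too. The law of $z_L$ given $y$ has curvature at least $1/g$. Let $\hat\mu_L$ be its mean. By the Cauchy–Schwarz inequality,
$$|\mu_L-\hat\mu_L|\le\frac{\sqrt{g\pi}}{1-\pi}=o_P(\sqrt g).$$

Gaussian conditioning given $z_0$ shows that $\hat\mu_L=m_L$, where $m_0=\mathbb E_Q(z_0\mid y)$ and
$$m_j=m_{j-1}+\tilde k_j(y_j-m_{j-1}),\qquad\tilde k_j=\frac{\tilde k_{j-1}+q}{1+\tilde k_{j-1}+q},\qquad\tilde k_0=g.$$
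The gains increase to $k=G(q)$, and $k-\tilde k_j\le Cg(1-g)^j$.

To bound $m_0$, factor (12) into $e^{-A(z-\mu_0)^2/2}$ and a tilt of size $t-A(\mu_0-x_0)$. The first factor has $w_0$-integral at least $e^{-1/2}$, so it moves the mean by at most $C\sqrt g$. The tilt moves it by at most $g|t|+|\mu_0-x_0|$. Hence $\|m_0-S^k_0\|_2\le C\sqrt g$ under $P$.

Now iterate
$$m_j-S_j^k=(1-\tilde k_j)(m_{j-1}-S^k_{j-1})+(\tilde k_j-k)(\omega_j+\varepsilon_j+x_{j-1}-S_{j-1}^k).$$
By (8),
$$\|m_L-S_L^k\|_2\le Ce^{-\Lambda}\big\{\sqrt g+g(\sqrt L+L\sqrt g)\big\}\le C(1+\Lambda)e^{-\Lambda}\sqrt g.$$
The law of $\mu_L-S^k_L$ does not depend on $L$, and $\Lambda$ is arbitrary. So $(\mu_0-S_0^k)/\sqrt g\to0$ in probability. It is bounded in $L^4$ by Lemma 8, which proves (10).

*Case 1, fixed mass.* By Lemma 8, it is enough to show that $|I_0|=o_P(\sqrt g)$. The idea is that wide intervals could not lose mass as fast as the rule prescribes. Put
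$$L=\lceil5|\log g|/\eta\rceil,\qquad h=12\sqrt{qL|\log g|}.$$
The hypothesis gives $gL|\log g|\to0$, so that $g\le h=o(\sqrt g)$. Let $O$ be the event $\max_{j,l\le L}|z_j-z_l|>h$. For small $\kappa$, the choice of $L$ and the Gaussian maximal inequality give
$$g^{11}\le Q(U_L)=(1-\eta)^L\le g^5,\qquad Q(O)\le g^{16}. \tag{13}$$

Since $\eta\ge g$, (9) shows that $v_j$ has mass at least $1-\eta/2$ on an interval of length $C\sqrt{g|\log g|}\le1/2$. The discarded mass is then at most $\eta/2+\lambda_j/2$, so $\lambda_j\ge\eta$. Therefore, whatever the data,
$$|I_j|\le C\sqrt{g|\log g|},\qquad w_j\ge g\ \text{ on }I_j. \tag{14}$$

Let $\tilde Q$ be the law of the data under $Q(\cdot\mid U_L)$. Each step discards exactly $\eta$, so under $\tilde Q$ each $y_j$ is drawn from $w_{j-1}*\mathcal N(0,F)$. The chain rule, convexity and Lemmas 8 and 9 give
$$\mathrm{KL}(P\|\tilde Q)\le L\big\{\mathcal L-\tfrac12-\tfrac12\log(1+q_0)\big\}\le CgL.$$
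By this bound, (11) and Pinsker's inequality, the laws of the data under $P$, $Q$ and $\tilde Q$ are $o(1)$ apart in total variation.

Call the data *bad* if $I_L$ contains a point at distance more than $2h$ from some $I_j$, $0\le j<L$. In that case, by (14), $w_L$ gives mass at least $g^2$ to points at distance more than $h$ from $I_j$. On $U_L$, such values of $z_L$ imply $O$. By (13),
$$g^2\tilde Q(\text{bad})\le Q(O\mid U_L)\le g^5,$$
and so $P(\text{bad})\to0$.

Next, on $I_0$ we have $|z-x_0|=O_P(\sqrt{g|\log g|})$, while $t=O_P(\sqrt L)$ and $A\le L$. Hence, with $P$-probability tending to one, the likelihood (12) varies by at most a factor of 2 over $I_0$.

Let $\mathcal E$ be the event that this last property holds, that the data are not bad, and that $|I_L|\ge7h$. On $\mathcal E$, the intervals $I_0,\dots,I_L$ contain a common interval of length $3h$. By (14), $z_0$ lies in its middle third with conditional probability at least $g^2/2$ given $y$. Every path starting there belongs to $U_L\cup O$. So (13) gives
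$$\tfrac12g^2Q(\mathcal E)\le Q(U_L)+Q(O)\le2g^5.$$
Thus $Q(\mathcal E)\to0$, whence $P(\mathcal E)\to0$ and $P(|I_L|\ge7h)\to0$. By stationarity, $|I_0|=o_P(\sqrt g)$. ∎
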